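\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\fr}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\cn}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\fri}{\mathfrak I}
\newcommand{\cc}{\mathbb C}
\newcommand{\idn}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Zero-error hashing with one bit of feedback: non-symmetrizable states and arbitrarily varying quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahlswede, Bjelakovi\'c, Boche and N\"otzel found the random-code quantum capacity of an arbitrarily varying quantum channel (AVQC) for vanishing error. They also showed that zero-error capacities and zero-error distillable entanglement are generically zero. We study how far the first result can be pushed towards exact transmission, and the second towards noise of low rank.

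Our main result is a zero-error hashing inequality. Suppose that the support of a bipartite state, with projection $P$, is not symmetrizable, which is a single-letter linear condition. Then entanglement can be distilled without any error at rate $-\log\|\tr_AP\|$, with the receiver sending one bit in total. For a symmetrizable support this rate is achievable by two-way communication, unless the zero-error distillable entanglement is zero. For non-symmetrizable AVQCs we obtain a regularized formula for exact entanglement generation by codes in which the sender, after one feedback message, makes and announces a measurement with subexponentially many outcomes. One bit of feedback and two forward bits attain it.

For random states of rank $r$ on $\cc^d\otimes\cc^d$, $d\ge3$, exact one-way distillation is almost surely impossible if $r\ge2\lceil\sqrt d\rceil$, and exact two-way distillation if $r\ge2d-1$. For $r<d$ and large $d$, one bit of feedback gives at least the rate $\log(d/r)-O(r^{-1/2})$ with high probability.
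\end{abstract}

\tableofcontents

\section{Introduction}
A code that makes no error needs very little knowledge of the noise. It matters only which error operators can occur, and not how often they occur or who selects them. This makes such codes attractive against an adversary, but they are hard to find. Random coding leaves a small residual error, and for quantum noise there is no evident way to remove it.

Both sides of this problem appear in the work of Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn}. An AVQC is a set $\fri=\{\cn_s\}_{s\in\mathbf S}$ of channels, from which an adversary picks a member at every use. They proved that its capacity for entanglement transmission with common randomness and vanishing error is
\begin{equation}\label{eq:abbn}
\A_{\rm random}(\fri)=\lim_{l\to\infty}\frac1l\max_\rho\inf_{\cn\in{\rm conv}(\fri)}I_c(\rho,\cn^{\otimes l}),
\end{equation}
where $I_c$ is the coherent information. They then showed that the zero-error capacities $Q_0$, $C_0$, $C_{0\rm EA}$ and the zero-error distillable entanglement $D_0$ vanish on channels and states of full rank. In dimension $d$ this means rank $d^2$. We ask what remains of (\ref{eq:abbn}) at zero error, and down to which rank the generic vanishing persists. Our answer has three parts.

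{\bf First}, let $P$ be the support projection of a bipartite state $\rho$. If the support is not symmetrizable in the sense of Definition \ref{def:sym}, then
\[
D_0(\rho)\ge-\log\|\tr_AP\|,
\]
and the receiver needs to send only one bit, however many copies are processed. For every state, either this inequality holds or $D_0(\rho)=0$. It is an equality for all maximally correlated states.

{\bf Second}, the regularization of the same expression is the zero-error entanglement generation capacity of a non-symmetrizable AVQC, for codes with one feedback message followed by an announced measurement of the sender with $2^{o(l)}$ outcomes. Three noiseless classical bits per block suffice. For an explicit family of channels with input dimension $d$ this capacity comes arbitrarily close to $\log d$, although $Q_0=C_0=C_{0\rm EA}=0$.

{\bf Third}, we locate the rank at which generic vanishing sets in, up to constant factors. It is of order $\sqrt d$ for $C_0$ and of order $d$ for $D_0$. At ranks $2\lceil\sqrt d\rceil\le r\ll d$, a single bit of feedback typically raises the zero-error distillation rate from $0$ to at least about $\log(d/r)$.

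The idea behind the direct part is as follows. A random code satisfies the Knill--Laflamme conditions up to a defect of small operator norm. We split this defect into two small pieces, each of which is cancelled exactly by a four-outcome measurement of the sender. A binary measurement of the receiver selects one of the pieces, and his bit tells the sender which measurement to make.

\subsection{Related Work}
For vanishing error the hashing inequality is due to Devetak and Winter \cite{dw}, after Bennett et al.\ \cite{bdsw} had treated Bell-diagonal states. Our rate replaces the conditional entropy by Renner's conditional max-entropy $\log\|\tr_AP\|$ \cite{renner}. Exact distillation of pure states is settled by Nielsen's theorem \cite{nielsen,mk}. For mixed states, exact distillation has been analyzed under classes of operations larger than LOCC by Wang and Duan \cite{wd} and by Regula et al.\ \cite{rfwg}. Singh and Wilde \cite{sw} give upper bounds on zero-error quantum capacities. We know of no earlier general hashing bound for exact distillation by LOCC.

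Shannon \cite{shannon} determined the zero-error capacity of a classical channel with feedback. It can be reached by list decoding followed by a short exchange \cite{elias}, and our protocol has a similar outline. Duan, Severini and Winter \cite{dsw} studied zero-error transmission of classical messages with quantum feedback. Duan \cite{duan} showed, for a specially constructed channel, that classical feedback can enable the exact transmission of a qubit. Approximate codes for adversarial error sets were given by Leung and Smith \cite{ls} and by Ma, Tan and Wright \cite{mtw}.

Two of our ingredients follow known methods. The random coding step is an operator-norm version of decoupling by a random measurement \cite{how}, close in spirit to \cite{mtw}, and is proved by iterating the noncommutative Khintchine inequality as in \cite{hp}. The argument for generic vanishing is that of Cubitt, Chen and Harrow \cite{cch}, applied to polynomial multiplication (compare \cite{partha}). The main new step is the removal of the defect in Lemma \ref{lem:bit}.

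\subsection{Outline}
Section \ref{sec:not} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:gram} translates local operations into operations on a Gram operator. The converse is proved in Section \ref{sec:conv} and the direct part in Sections \ref{sec:rand} and \ref{sec:bit}. Section \ref{sec:sym} shows that three bits do not suffice for all symmetrizable channels. Section \ref{sec:single} contains single-letter formulas and the explicit example, and Section \ref{sec:gen} treats generic noise.

\section{Notation and conventions}\label{sec:not}
Hilbert spaces are complex and finite-dimensional. Each has a fixed orthonormal basis $e_1,e_2,\ldots$, to which transposes refer, and $e_{ab}=|e_a\rangle\langle e_b|$. We write $\|\cdot\|$ for the operator norm, $\log$ for the binary logarithm, and $\varphi_k=k^{-1/2}\sum_{i=1}^ke_i\otimes e_i$. A \emph{measurement} is a finite family of operators $B_j$ with $\sum_jB_j^*B_j=\idn$.

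The sender holds $\hr_A$ and the receiver holds $\hr_B$. For a nonzero subspace $W\subset\hr_A\otimes\hr_B$ with projection $P_W$ we set
\[
\lambda(W):=\|\tr_AP_W\|.
\]
As in \cite{abbn}, $Q_0$, $C_0$ and $C_{0\rm EA}$ denote the quantum, classical and entanglement-assisted zero-error capacities of a channel. They satisfy $Q_0\le C_0\le C_{0\rm EA}$.

\section{Basic definitions and main results}\label{sec:main}
\subsection{Zero-error distillation}
An $(l,k)$ zero-error distillation protocol for $\rho$ is an LOCC operation that maps $\rho^{\otimes l}$ exactly to $|\varphi_k\rangle\langle\varphi_k|$. With $k_l$ the largest possible $k$, put $D_0(\rho):=\liminf_l\frac1l\log k_l$. Define $D_0^{\to}$ in the same way for protocols in which the receiver sends nothing, and $D_0^{(1)}$ for those in which he sends one bit in total. Forward communication is unrestricted. Clearly $D_0^\to\le D_0^{(1)}\le D_0$.

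\begin{definition}\label{def:sym}
A subspace $W\subset\hr_A\otimes\hr_B$ is \emph{symmetrizable} if there are a nonzero linear map $\Theta:\hr_A\to W$ and a fixed sign such that
\[
(x^T\otimes\idn)\,\Theta y=\pm(y^T\otimes\idn)\,\Theta x\qquad\text{for all }x,y\in\hr_A.
\]
\end{definition}

\begin{theorem}[Zero-error hashing]\label{thm:state}
Let $\rho$ be a bipartite state with support $W$.
\begin{enumerate}
\item If $W$ is not symmetrizable, then $D_0^{(1)}(\rho)\ge-\log\lambda(W)$.
\item In any case, either $D_0(\rho)=0$ or $D_0(\rho)\ge-\log\lambda(W)$.
\item If $\rho$ is maximally correlated, that is $W\subset{\rm span}\{e_a\otimes e_a\}_a$, then
\[
D_0(\rho)=D_0^{(1)}(\rho)=-\log\lambda(W)=-\log\max_a\langle e_a\otimes e_a,P_W\,e_a\otimes e_a\rangle.
\]
\end{enumerate}
\end{theorem}

\subsection{Zero-error entanglement generation over an AVQC}
Let $\fri=\{\cn_s\}_{s\in\mathbf S}$ be a finite or infinite set of channels from $\hr$ to $\kr$, and write $\cn_{s^l}=\cn_{s_1}\otimes\cdots\otimes\cn_{s_l}$. Let $\E$ be the linear span of the Kraus operators of all the $\cn_s$. For a unit vector $\psi\in\fr\otimes\hr^{\otimes l}$ put
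\[
W_l(\psi):=\{(\idn\otimes E)\psi:E\in\E^{\otimes l}\}\subset\fr\otimes\kr^{\otimes l}.
\]
We call $\fri$ symmetrizable if $W_1(\varphi_{\dim\hr})$ is. This says that some nonzero linear map $\Theta:\hr\to\E$ satisfies $(\Theta y)x=\pm(\Theta x)y$, so that an error operator chosen according to a fake input makes the true and the fake input interchangeable. The condition concerns amplitudes, and it differs from the notions of symmetrizability in \cite[Section 8]{abbn}.

\begin{definition}\label{def:code}
An $(l,k,M,N)$ \emph{zero-error feedback code} for $\fri$ consists of the following steps.
\begin{enumerate}
\item The sender prepares a unit vector $\psi\in\fr\otimes\hr^{\otimes l}$, keeps $\fr$ and transmits the rest.
\item The receiver performs a measurement $(B_j)_{j=1}^M$ and announces $j$.
\item The sender performs a measurement $(A_{jy})_{y=1}^N$ with $A_{jy}:\fr\to\cc^k$ and announces $y$.
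\item The receiver applies a channel that depends on $(j,y)$ and has output space $\cc^k$.
\end{enumerate}
The announcements are noiseless, and the final state must be $\varphi_k$ for every $s^l\in\mathbf S^l$. The capacity $\A_0(\fri)$ is the supremum of $\liminf_l\frac1l\log k_l$ over sequences of such codes with $\log N_l=o(l)$ and arbitrary $M_l$.
\end{definition}

Note that the sender cannot discard a subsystem silently. Whatever she removes from $\fr$ counts towards $N$.

\begin{theorem}\label{thm:avqc}
Every AVQC satisfies
\begin{equation}\label{eq:cap}
\A_0(\fri)\le\lim_{l\to\infty}\frac1l\sup_{\fr,\psi}\big(-\log\lambda(W_l(\psi))\big).
\end{equation}
If $\fri$ is not symmetrizable, then equality holds, and codes with $M=2$ and $N=4$ achieve every rate below $\A_0(\fri)$.
\end{theorem}

We add two remarks.

1. The supremum in (\ref{eq:cap}) lies between $0$ and $l\log\dim\hr$. It is superadditive in $l$ because $\lambda$ is multiplicative. Hence the limit exists.

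2. For a state $\sigma$ supported on $W$, monotonicity of the relative entropy gives $S(\sigma_B)-S(\sigma)\ge-\log\tr P_W(\idn\otimes\sigma_B)\ge-\log\lambda(W)$. So the right-hand side of (\ref{eq:cap}) is at most (\ref{eq:abbn}).

\subsection{Generic noise of given rank}
For $1\le r\le d^2$, let $E_1,\ldots,E_r$ be $d\times d$ matrices with independent standard complex Gaussian entries. Then $W:={\rm span}\{(\idn\otimes E_i)\varphi_d\}_i$ is a uniformly distributed subspace of dimension $r$. Let $\rho$ be any state with support $W$. With $S=\sum_iE_i^*E_i$, let $\cn$ be the channel with Kraus operators $E_iS^{-1/2}$. Its Stinespring isometry is Haar distributed.

\begin{theorem}\label{thm:gen}
Let $d\ge3$.
\begin{enumerate}
\item If $r\ge2\lceil\sqrt d\rceil$, then almost surely $Q_0(\cn)=C_0(\cn)=D_0^\to(\rho)=0$. If $r^2\le2d-2$, then every channel on $\cc^d$ with $r$ Kraus operators has $C_0\ge1$.
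\item If $r\ge2d-1$, then almost surely $D_0(\rho)=0$.
\item If $r\le d-1$, then $D_0^{(1)}(\rho)$ and $\A_0(\{\cn\})$ are positive with positive probability. For all large $d$, with probability at least $1-4e^{-d}$, both are at least $\log(d/r)-c/\sqrt r$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

\section{Gram operators}\label{sec:gram}
An operator $T:\hr_A\otimes\V\to\hr_B$ \emph{describes} the subspace formed by the vectors
\[
w_v:=\sum_ae_a\otimes T_av\quad(v\in\V),\qquad\text{where }T_av:=T(e_a\otimes v).
\]
Its \emph{Gram operator} is $G=T^*T=\sum_{a,b}e_{ab}\otimes G_{ab}$, with $G_{ab}=T_a^*T_b$. For $Q:\cc^k\to\hr_A$, the local operator $Q^T\otimes B$ maps this subspace onto the one described by
\begin{equation}\label{eq:local}
BT(Q\otimes\idn).
\end{equation}
Operators $Q_y^T$ form a measurement exactly if $\sum_yQ_yQ_y^*=\idn$.

We call $T$ \emph{normalized} if $v\mapsto w_v$ is an isometry, that is, if $\tr_AG=\idn$. Every $W$ has a normalized description, which is unique up to a unitary on $\V$. For it we have $TT^*=\sum_aT_aT_a^*=\tr_AP_W$. Thus $\lambda(W)=\|G\|$, and $\tr_AG=\idn$ gives $\lambda(W)\ge1/\dim\hr_A$. Using the normalized description, we also define
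\[
\mu(W):=\|G^\Gamma\|,\qquad G^\Gamma:=\sum_{a,b}e_{ab}\otimes G_{ba}.
\]
Both $\lambda$ and $\mu$ are multiplicative under tensor products. Both equal $1/k$ for $W=\cc\varphi_k$.

\begin{lemma}\label{lem:mu}
We have $\mu(W)\le1$, with equality if and only if $W$ is symmetrizable.
\end{lemma}
\begin{proof}
For $z=\sum_ae_a\otimes z_a$, normalization gives $\sum_{a,b}\|T_az_b\|^2=\|z\|^2$. Therefore
\begin{equation}\label{eq:sym}
\|z\|^2\mp\langle z,G^\Gamma z\rangle=\frac12\sum_{a,b}\|T_az_b\mp T_bz_a\|^2.
\end{equation}
The right-hand side is nonnegative. It vanishes exactly if the map $\Theta e_a:=w_{z_a}$ satisfies the equation in Definition \ref{def:sym}.
\end{proof}

The next lemma is the Knill--Laflamme criterion \cite{kl} in this language.

\begin{lemma}\label{lem:kl}
Let $T:\cc^k\otimes\V\to\hr_B$. Some channel of the receiver turns every $w_v$ into a multiple of $\varphi_k$ if and only if $T^*T=\idn\otimes h$ for some $h\ge0$.
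\end{lemma}
\begin{proof}
If $T^*T=\idn\otimes h$, then $T=J(\idn\otimes h^{1/2})$ with $J$ isometric on the support of $\idn\otimes h$. The receiver undoes $J$, obtains a multiple of $\varphi_k\otimes h^{1/2}v$, and discards $\V$. Conversely, each Kraus operator $R_i$ of such a channel maps every $w_v$ into $\cc\varphi_k$. Hence $R_iT=\idn\otimes c_i$ for a linear functional $c_i$, and $T^*T=\idn\otimes\sum_ic_i^*c_i$.
\end{proof}

\section{Proof of the converse part}\label{sec:conv}
Inequality (\ref{eq:cap}) is an immediate consequence of the following bound.

\begin{lemma}\label{lem:conv}
An $(l,k,M,N)$ zero-error feedback code with input $\psi$ satisfies $k\le N/\lambda(W_l(\psi))$.
\end{lemma}
\begin{proof}
Let $T$ be a normalized description of $W_l(\psi)$. Put $Q_{jy}=A_{jy}^T$ and $T_{jy}=B_jT(Q_{jy}\otimes\idn)$. Each Kraus operator of steps 2--4 maps $(\idn\otimes E)\psi$ into $\cc\varphi_k$ whenever $E$ is a Kraus operator of some $\cn_{s^l}$. By linearity it maps all of $W_l(\psi)$ into $\cc\varphi_k$. So Lemma \ref{lem:kl} gives $T_{jy}^*T_{jy}=\idn\otimes h_{jy}$. Taking partial traces and summing, we get $k\sum_{j,y}h_{jy}=\tr_\fr T^*T=\idn$. By the Cauchy--Schwarz inequality, every vector $z$ satisfies
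\begin{align*}
\|Tz\|^2&=\sum_j\Big\|\sum_yT_{jy}(Q_{jy}^*\otimes\idn)z\Big\|^2
\le N\sum_{j,y}\langle z,(Q_{jy}Q_{jy}^*\otimes h_{jy})z\rangle\\
&\le N\sum_{j,y}\langle z,(\idn\otimes h_{jy})z\rangle=\frac Nk\|z\|^2.\qedhere
\end{align*}
\end{proof}

We also record an obstruction to protocols without feedback. Call a space $\E$ of operators from $\hr$ to $\kr$ \emph{confusing} if for no $l$ there are nonzero $x,y\in\hr^{\otimes l}$ with
\begin{equation}\label{eq:orth}
\langle Ey,E'x\rangle=0\qquad\text{for all }E,E'\in\E^{\otimes l}.
\end{equation}

\begin{lemma}\label{lem:conf}
Let $\E$ be confusing. A channel with Kraus span $\E$ has $Q_0=C_0=0$, and it has no zero-error feedback code with $M=1$ and $k\ge2$. A state with support $\{(\idn\otimes E)\varphi_{\dim\hr}:E\in\E\}$ has $D_0^\to=0$.
\end{lemma}
\begin{proof}
Vectors from the supports of two inputs with orthogonal outputs satisfy (\ref{eq:orth}). So $C_0=0$, and hence $Q_0=0$. Now consider a code or distillation protocol without feedback that has $k\ge2$. After a Kraus operator of the sender that occurs with positive probability, the support is described by $u\otimes E\mapsto EQu$ for some $Q:\cc^k\to\hr^{\otimes l}$. By Lemma \ref{lem:kl} its Gram operator is $\idn\otimes h$, and $h\neq0$. Then $Qe_1$ and $Qe_2$ are nonzero and satisfy (\ref{eq:orth}), a contradiction.
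\end{proof}

\section{Achievability I: Random codes}\label{sec:rand}
We first find a measurement of the sender after which, for \emph{every} outcome, the Gram operator is nearly a multiple of the identity. We use the noncommutative Khintchine inequality \cite[Theorem 4.1.1]{tropp}: for $n_1\times n_2$ matrices $C_\alpha$ and independent uniform signs $\eps_\alpha$,
\begin{equation}\label{eq:nck}
\mathbb E\Big\|\sum_\alpha\eps_\alpha C_\alpha\Big\|\le\sqrt{2\ln(n_1+n_2)}\,
\max\Big\{\Big\|\sum_\alpha C_\alpha C_\alpha^*\Big\|^{\frac12},\Big\|\sum_\alpha C_\alpha^*C_\alpha\Big\|^{\frac12}\Big\}.
\end{equation}
The two terms in the maximum are the norms of the block row and the block column formed by the $C_\alpha$.

\begin{lemma}\label{lem:rand}
Let $W\subset\cc^m\otimes\hr_B$ have dimension $r$ and normalized Gram operator $G$, and write $\lambda=\lambda(W)$, $\mu=\mu(W)$. For every $K\in\mathbb N$ there are $Q_1,\ldots,Q_m:\cc^K\to\cc^m$ with $\sum_xQ_xQ_x^*=mK\,\idn$ such that, for all $x$,
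\[
\|(Q_x^*\otimes\idn)G(Q_x\otimes\idn)-\idn\|\le16\ln(2m^2K^2r)\max\{K\lambda,\sqrt{K\lambda},\mu\}.
\]
\end{lemma}
\begin{proof}
Let $Q=(\eps_{ai})$ be an $m\times K$ matrix of independent uniform signs. Put $\omega=e^{2\pi\mathrm i/m}$, $U={\rm diag}(\omega^a)_a$ and $Q_x=U^xQ$. Summation over $x$ removes the off-diagonal entries of $U^xQQ^*U^{-x}$, so $\sum_xQ_xQ_x^*=mK\,\idn$ for all choices of signs.

For $\alpha=(a,i)$ and $\beta=(b,j)$ define the matrix
\[
C_{\alpha\beta}:=\bigoplus_{x=1}^m\omega^{x(b-a)}\,e_{ij}\otimes G_{ab}
\]
of size $mKr$. Since $\sum_\alpha C_{\alpha\alpha}=\idn$, the largest of the $m$ norms to be bounded equals $\|\Xi\|$, where $\Xi:=\sum_{\alpha\ne\beta}\eps_\alpha\eps_\beta C_{\alpha\beta}$.

Let $\eps'$ be an independent copy of $\eps$, and let $\Xi':=\sum_{\alpha,\beta}\eps_\alpha\eps'_\beta C_{\alpha\beta}$. The usual decoupling argument gives $\mathbb E\|\Xi\|\le4\,\mathbb E\|\Xi'\|$. Indeed, $\Xi$ is four times the average of $\sum_{\alpha\in I,\beta\notin I}\eps_\alpha\eps_\beta C_{\alpha\beta}$ over all sets $I$ of indices. For fixed $I$, replacing $\eps_\beta$ by $\eps'_\beta$ preserves the distribution of this sum and turns it into a conditional expectation of $\Xi'$. Jensen's inequality gives the claim.

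Put $L=\ln(2m^2K^2r)$. Apply (\ref{eq:nck}) to $\Xi'$ in the variables $\eps$, and bound the maximum by the sum of the row norm and the column norm. Then apply (\ref{eq:nck}) to this row and this column in the variables $\eps'$. In all three applications $n_1+n_2\le2m^2K^2r$. We obtain $\mathbb E\|\Xi'\|\le4L\sigma$, where $\sigma$ is the largest of
\[
\Big\|\sum C_{\alpha\beta}C_{\alpha\beta}^*\Big\|^{\frac12},\quad
\Big\|\sum C_{\alpha\beta}^*C_{\alpha\beta}\Big\|^{\frac12},\quad
\Big\|\sum e_{\alpha\beta}\otimes C_{\alpha\beta}\Big\|,\quad
\Big\|\sum e_{\beta\alpha}\otimes C_{\alpha\beta}\Big\|,
\]
with all sums taken over $\alpha$ and $\beta$.

We evaluate these in each direct summand. The first two sums equal $K\,\idn\otimes\tr_AG^2$, and $\tr_AG^2\le\lambda\,\tr_AG=\lambda\idn$. In the last two the phases amount to conjugation by a diagonal unitary. The third sum is therefore unitarily equivalent to $(\sum_{i,j}e_{ij}\otimes e_{ij})\otimes G$, of norm $K\lambda$. The fourth is unitarily equivalent to $(\sum_{i,j}e_{ji}\otimes e_{ij})\otimes G^\Gamma$, of norm $\mu$. Hence $\mathbb E\|\Xi\|\le16L\max\{K\lambda,\sqrt{K\lambda},\mu\}$, and some choice of signs meets this bound.
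\end{proof}

\section{Achievability II: Removing the error}\label{sec:bit}
The following lemma makes an approximate code exact at the price of two qubits. Its hypothesis does not involve the dimension of $\V$.

\begin{lemma}[One bit of feedback]\label{lem:bit}
Let $q\ge2$ be even and $K=2^q$. Let $T:\cc^K\otimes\V\to\hr_B$ satisfy $\|T^*T-\idn\|\le1/(8q^2)$. Then there are a measurement $(B_0,B_1)$ on $\hr_B$ and isometries $Q_{jy}:\cc^{K/4}\to\cc^K$, for $j\in\{0,1\}$ and $y\in\{1,\ldots,4\}$, such that $\sum_yQ_{jy}Q_{jy}^*=\idn$ and each $B_jT(Q_{jy}\otimes\idn)$ has a Gram operator of the form $\idn\otimes h'$.
\end{lemma}
\begin{proof}
Write $G=T^*T=\idn+\Delta$ and $\delta=\|\Delta\|$.

{\bf A. The sender's measurements.} Regard $\cc^K$ as qubits $0,1,\ldots,t$, where $t=q-1$ is odd, with Pauli operators $X_i,Y_i,Z_i$. Let $\pi_0$ and $\pi_1$ be the unitaries that permute the qubits by
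\[
\pi_0=(2\;3)(4\;5)\cdots(t-1\;\,t),\qquad\pi_1=(1\;2)(3\;4)\cdots(t-2\;\,t-1),
\]
and set
\[
a_0=X_0\pi_0,\quad b_0=X_1,\qquad a_1=Z_0\pi_1,\quad b_1=Z_t.
\]
For each $j$, the operators $a_j$ and $b_j$ are commuting self-adjoint unitaries, and $a_j$, $b_j$, $a_jb_j$ are traceless. Their four joint eigenspaces therefore have dimension $K/4$. Let $Q_{j1},\ldots,Q_{j4}$ be isometries onto them. From now on we omit the identity on $\V$. For $s\in\{a_j,b_j\}$ we have $sQ_{jy}=\pm Q_{jy}$, so every operator $H$ on $\cc^K\otimes\V$ satisfies
\begin{equation}\label{eq:kill}
Q_{jy}^*(H-sHs)Q_{jy}=0.
\end{equation}

{\bf B. Splitting the defect.} Let $g_1,\ldots,g_{2q}$ be the list
\[
X_1,\ Z_1,\ \ldots,\ X_t,\ Z_t,\ (a_0a_1)^t,\ a_0.
\]
Each $g_i$ is a product of at most $2t$ factors from $\{a_0,b_0,a_1,b_1\}$, because alternating conjugation by $a_0$ and $a_1$ moves $X_1$ and $Z_t$ along the qubits $1,\ldots,t$ one step at a time. Moreover $\pi_0\pi_1$ is a $t$-cycle and $t$ is odd, so $(a_0a_1)^t=\pm X_0Z_0$.

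Put $\Delta_0=\Delta$ and $\Delta_i=\frac12(\Delta_{i-1}+g_i\Delta_{i-1}g_i^*)$. All $\Delta_i$ are self-adjoint with norm at most $\delta$. The operator $\Delta_{2t}$ acts trivially on the qubits $1,\ldots,t$. The next step leaves an operator $\idn\otimes h+Y_0\otimes\tilde h$, and the last step removes the second term. So $\Delta_{2q}=\idn\otimes h$ with $\|h\|\le\delta$.

For a product $g=s_1\cdots s_p$ of self-adjoint unitaries we have the telescoping identity
\[
H-gHg^*=\sum_{u=1}^p(H_u-s_uH_us_u),\qquad H_u:=s_{u+1}\cdots s_pHs_p\cdots s_{u+1}.
\]
Apply it to each difference $\Delta_{i-1}-\Delta_i=\frac12(\Delta_{i-1}-g_i\Delta_{i-1}g_i^*)$. This writes $\Delta-\idn\otimes h$ as a sum of at most $4q(q-1)$ terms $\frac12(H-sHs)$, with $H$ self-adjoint, $\|H\|\le\delta$ and $s\in\{a_0,b_0,a_1,b_1\}$. Let $\Sigma_j$ be the sum of those terms with $s\in\{a_j,b_j\}$, and define
\[
G_j:=\tfrac12\,\idn\otimes(\idn+h)+\Sigma_j.
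\]
Then $G_0+G_1=G$. Since $\delta\le1/(8q^2)$,
\[
G_j\ge\big(\tfrac12(1-\delta)-4q(q-1)\delta\big)\idn\ge0.
\]
By (\ref{eq:kill}), $Q_{jy}^*G_jQ_{jy}=\idn\otimes\frac12(\idn+h)$.

{\bf C. The receiver's measurement.} The operator $G$ is invertible, and $TG^{-1}T^*$ is the projection onto the range of $T$. Put
\[
B_j:=\Big(TG^{-1}G_jG^{-1}T^*+\tfrac12(\idn-TG^{-1}T^*)\Big)^{1/2}.
\]
Then $B_0^2+B_1^2=\idn$ and $T^*B_j^2T=G_j$. So the Gram operator of $B_jTQ_{jy}$ is $Q_{jy}^*G_jQ_{jy}$, which has the required form.
\end{proof}

We now combine the two steps.

\begin{theorem}\label{thm:direct}
Let $W_l\subset\cc^{m_l}\otimes\hr_{B,l}$ be nonzero subspaces such that $\log m_l$ and $\log\dim W_l$ are $O(l)$, and $\mu(W_l)\le l^{-4}$ for large $l$. For all large $l$ there is a protocol that converts every state supported on $W_l$ into $\varphi_{k_l}$, where
\[
k_l\ge\frac1{16\,l^7\lambda(W_l)}.
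\]
It consists of an announced measurement of the sender, followed by steps 2--4 of Definition \ref{def:code} with $M=2$ and $N=4$.
\end{theorem}
\begin{proof}
If the asserted bound is at most $1$, take $k_l=1$ and let the sender measure in a basis. Otherwise let $q$ be the largest even integer with $K:=2^q\le1/(l^7\lambda(W_l))$. Then $q\ge2$, and $k_l:=K/4$ satisfies the bound. Since $\lambda(W_l)\ge1/m_l$, we have $q=O(l)$.

The sender measures with the operators $Q_x^T/\sqrt{m_lK}$ from Lemma \ref{lem:rand}. By (\ref{eq:local}), after each outcome the subspace has a description whose Gram operator is within $O(l\cdot l^{-7/2})$ of $\idn$. For large $l$ this is less than $1/(8q^2)$. Lemmas \ref{lem:bit} and \ref{lem:kl} supply the remaining steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}, parts 1 and 2]
If $W$ is not symmetrizable, then $\mu(W^{\otimes l})=\mu(W)^l$ decays exponentially by Lemma \ref{lem:mu}. Theorem \ref{thm:direct} with $W_l=W^{\otimes l}$ proves part 1.

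For part 2 we argue in the manner of Ahlswede's dichotomy \cite{ahlswede}. If $D_0(\rho)>0$, then a fixed number of copies of $\rho$ yields $\varphi_k$ for some $k\ge2$, and hence $\varphi_2$ \cite{nielsen}. So $O(\log l)$ copies yield $n=\lceil4\log l\rceil$ copies of $\varphi_2$. The subspace $W_l=W^{\otimes l}\otimes\cc\varphi_2^{\otimes n}$ has $\mu(W_l)\le2^{-n}\le l^{-4}$ and $\lambda(W_l)\le\lambda(W)^l$. Theorem \ref{thm:direct} applies, and the additional copies do not affect the rate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avqc}]
The upper bound is Lemma \ref{lem:conv}. Let $\fri$ be non-symmetrizable and $\varphi=\varphi_{\dim\hr}$, so that $\mu_0:=\mu(W_1(\varphi))<1$. Fix an input $\psi$ for $l_0$ uses. Write $l=nl_0+u$ with $\sqrt l\le u<\sqrt l+l_0$, and put $\psi_l=\psi^{\otimes n}\otimes\varphi^{\otimes u}$. Then
\[
W_l(\psi_l)=W_{l_0}(\psi)^{\otimes n}\otimes W_1(\varphi)^{\otimes u},\qquad\mu(W_l(\psi_l))\le\mu_0^{\sqrt l}.
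\]
Theorem \ref{thm:direct} gives protocols of asymptotic rate at least $-\frac1{l_0}\log\lambda(W_{l_0}(\psi))$. Their first measurement acts only on the system that the sender keeps, so it commutes with the channel. Fix an outcome of positive probability, and let the sender prepare the corresponding post-measurement vector in place of $\psi_l$. The remaining steps form an $(l,k_l,2,4)$ zero-error feedback code. Since $l_0$ and $\psi$ were arbitrary, the proof is complete.
\end{proof}

\section{Symmetrizable channels}\label{sec:sym}
The hypothesis in Theorem \ref{thm:avqc} cannot be dropped from the statement about $N=4$, or about any other universal constant. Let $d,n\ge2$. Identify the symmetric subspace of $(\cc^d)^{\otimes n}$ with the space $\cP_n$ of homogeneous polynomials of degree $n$ in $d$ variables. The optimal $1\to n$ cloning channel \cite{werner} goes from $\cP_1$ to $\cP_n$. Its Kraus span consists of the multiplications $x\mapsto fx$ with $f\in\cP_{n-1}$. It is symmetrizable: take $\Theta y=gy$ for a nonzero $g\in\cP_{n-2}$.

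\begin{lemma}\label{lem:clone}
For the $1\to n$ cloning channel, the right-hand side of (\ref{eq:cap}) is at least $\log\frac{n+d-1}n>0$. Nevertheless, every $(l,k,M,N)$ zero-error feedback code with $k\ge2$ has $N\ge n$.
\end{lemma}
\begin{proof}
For $W=W_1(\varphi_d)$, the operator $\tr_AP_W$ commutes with the irreducible action of the unitary group on $\cP_n$. Hence $\lambda(W)=\dim\cP_{n-1}/\dim\cP_n=n/(n+d-1)$.

Consider a code with $k\ge2$ and input $\psi=\sum_ae_a\otimes\Psi e_a$. Regard $\cP_n^{\otimes l}$ as a space of polynomials in $l$ groups of variables. Then $W_l(\psi)$ is described by $T(u\otimes f)=f\cdot\Psi u$, for $f\in\cP_{n-1}^{\otimes l}$. Fix $j$. Put $Q_y=A_{jy}^T$, and let $L_y$ be the range of $\Psi Q_y$. These spaces span the range of $\Psi$. By Lemma \ref{lem:kl}, $B_jT(Q_y\otimes\idn)$ has Gram operator $\idn\otimes h_y$.

Take linearly independent $u,u'\in\cc^k$, with images $x,x'$ under $\Psi Q_y$, and take $g\in\cP_{n-2}^{\otimes l}$. Multiplication is commutative, so $u\otimes gx'-u'\otimes gx$ lies in the kernel of $T(Q_y\otimes\idn)$, and thus in that of $\idn\otimes h_y$. It follows that $h_y(gx)=0$. Every nonzero $u$ has such a partner $u'$. Therefore
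\[
B_j(gxx')=0\qquad\text{for all }x,x'\in L_y,\ g\in\cP_{n-2}^{\otimes l}.
\]
Now fix a nonzero $z$ in the range of $\Psi$, and write $z=\sum_yz_y$ with $z_y\in L_y$. If $N<n$, each term in the expansion of $z^n$ contains some $z_y$ twice. Then $B_jz^n=0$. This holds for every $j$, which is impossible because $z^n\ne0$.
\end{proof}

\section{Single-letter formulas and an example}\label{sec:single}
The lower bound of Theorem \ref{thm:state} can be compared with the standard upper bound that comes from pure states.

\begin{lemma}\label{lem:upper}
If $\rho$ has support $W$, then $D_0(\rho)\le-\log\langle\xi,P_W\xi\rangle$ for every unit product vector $\xi$.
\end{lemma}
\begin{proof}
Let $\eta=\langle\xi,P_W\xi\rangle>0$. The unit vector $w=\eta^{-1/2}P_W\xi$ has a squared Schmidt coefficient of at least $\eta$. An $(l,k)$ zero-error protocol maps $w^{\otimes l}$ to $\varphi_k$. The largest Schmidt coefficient cannot decrease under a deterministic LOCC conversion of pure states \cite{nielsen}. So $\eta^l\le1/k$.
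\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:state}, part 3]
Here $T_a$ has range in $\cc e_a$, so $G_{ab}=0$ for $a\ne b$. Thus $G^\Gamma=G$ and
\[
\mu(W)=\lambda(W)=\max_a\|T_a\|^2=\max_a\langle e_a\otimes e_a,P_W\,e_a\otimes e_a\rangle.
\]
Lemma \ref{lem:upper} gives $D_0(\rho)\le-\log\lambda(W)$. If $\lambda(W)=1$, there is nothing more to prove. Otherwise $W$ is not symmetrizable by Lemma \ref{lem:mu}, and part 1 gives the reverse inequality.
\end{proof}

Our example shows that the gain from one bit of feedback can be nearly as large as the dimension allows. Let $d\ge2$ and $0<\eps<1$, and let $\mathbb F$ be the flip operator on $\cc^d\otimes\cc^d$. Put
\[
G=\frac{\idn+\eps\mathbb F}{d+\eps},\qquad T=G^{1/2},\qquad\cn_\eps(a)=T(a\otimes\idn)T.
\]
Both partial traces of $G$ equal $\idn$. So $\cn_\eps$ is a channel from $\cc^d$ to $\cc^d\otimes\cc^d$, and $T$ is a normalized description of the support $W$ of its Choi state $\rho_\eps$.

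\begin{lemma}\label{lem:example}
We have $Q_0(\cn_\eps)=C_0(\cn_\eps)=C_{0\rm EA}(\cn_\eps)=D_0^\to(\rho_\eps)=0$, whereas
\[
\A_0(\{\cn_\eps\})=D_0^{(1)}(\rho_\eps)=D_0(\rho_\eps)=\log\frac{d+\eps}{1+\eps}.
\]
\end{lemma}
\begin{proof}
The Kraus operators $E_ix=T(x\otimes e_i)$ satisfy $E_i^*E_j=(\delta_{ij}\idn+\eps e_{ji})/(d+\eps)$. These products span all $d\times d$ matrices. Hence the Kraus span is confusing and Lemma \ref{lem:conf} applies. The same spanning property is equivalent to $C_{0\rm EA}=0$ \cite[Proposition 2]{dsw}.

Since $\mathbb F^\Gamma=d|\varphi_d\rangle\langle\varphi_d|$,
\[
\lambda(W)=\frac{1+\eps}{d+\eps},\qquad\mu(W)=\frac{1+\eps d}{d+\eps}<1.
\]
Theorems \ref{thm:state} and \ref{thm:avqc} give the lower bounds. The unit vector $w_{e_1}\in W$ has overlap $\lambda(W)^{1/2}$ with $e_1\otimes(e_1\otimes e_1)$, so Lemma \ref{lem:upper} gives the upper bound on $D_0$. Finally, $\cn_\eps(UaU^*)=(U\otimes U)\cn_\eps(a)(U\otimes U)^*$ for all unitaries $U$. Teleportation through $\rho_\eps$ therefore simulates $\cn_\eps$ exactly \cite{bdsw}, and $\A_0(\{\cn_\eps\})\le D_0(\rho_\eps)$.
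\end{proof}

\section{Application to the generic behavior of zero-error capacities}\label{sec:gen}
Call a bilinear map $b:\cc^d\times\cc^d\to\cc^n$ \emph{stably nonsingular} if $b^{\otimes l}(x,y)\ne0$ for all $l$ and all nonzero $x,y\in(\cc^d)^{\otimes l}$. Let $J$ be the nilpotent shift on $\cc^d$. We refer to the $2d-1$ forms $y^TJ^ux$ and $y^T(J^T)^ux$, $0\le u<d$, as the \emph{shift forms}. The following lemma adapts the argument of \cite{cch}.

\begin{lemma}\label{lem:zariski}
Let $b_\theta$ depend polynomially on $\theta\in\cc^p$. Suppose that for one $\theta$ its components include all shift forms. Then $b_\theta$ is stably nonsingular for all $\theta$ outside a countable union of proper algebraic subsets.
\end{lemma}
\begin{proof}
Read $x,y\in(\cc^d)^{\otimes l}$ as polynomials in $\zeta=(\zeta_1,\ldots,\zeta_l)$. Tensor products of shift forms give the coefficients of the Laurent polynomial $x(\zeta^{-1})y(\zeta)$, which is nonzero when $x$ and $y$ are. So $b_\theta$ is stably nonsingular for the given $\theta$. For each $l$, the set of $\theta$ for which $b_\theta^{\otimes l}$ has a zero in the product of the two projective spaces is algebraic, by the main theorem of elimination theory. We have just seen that it is proper.
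\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
\emph{1.} Let $n=\lceil\sqrt d\rceil$ and $r\ge2n$. Consider $b(x,y)=(y^TF_iE_jx)_{i,j\le r}$, with the matrices $F_i$ and $E_j$ as free parameters. Let the $E_j$ include $J^u$ and $(J^T)^u$, and let the $F_i$ include $J^{nu}$ and $(J^T)^{nu}$, for $0\le u<n$. Then all shift forms occur, so Lemma \ref{lem:zariski} applies. After the substitution $F_i=E_i^*$, a nonzero polynomial in $(F,E)$ becomes a nonzero polynomial in the real and imaginary parts of the $E_i$. Its zero set has measure zero. Hence ${\rm span}\{E_i\}$ is almost surely confusing, and then so is ${\rm span}\{E_iS^{-1/2}\}$. Lemma \ref{lem:conf} gives the first assertion.

The projective variety of product vectors in $\cc^d\otimes\cc^d$ has dimension $2d-2$, so it meets the intersection of any $2d-2$ hyperplanes. If $r^2\le2d-2$, then for any $r$ Kraus operators the equations $y^TE_i^*E_jx=0$ have a solution with $x,y\ne0$. The inputs $x$ and $\bar y$ have orthogonal outputs, so $C_0\ge1$.

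\emph{2.} For $r\ge2d-1$, Lemma \ref{lem:zariski} shows that $b(x,y)=(y^TE_ix)_{i\le r}$ is almost surely stably nonsingular. Suppose that an $(l,k)$ zero-error protocol with $k\ge2$ exists. An LOCC operation has Kraus operators of product form, and one of them, $A\otimes B$, maps $W^{\otimes l}$ onto $\cc\varphi_k$. Both $A$ and $B$ then have rank $k$. The first row $x^T$ of $A$ and the second row $y^T$ of $B$ are nonzero, and $x^T\otimes y^T$ vanishes on $W^{\otimes l}$. This means $b^{\otimes l}(x,y)=0$, a contradiction.

\emph{3.} We first show that $W$ is almost surely not symmetrizable. Up to a scalar it is described by $T_av=\sum_iv_iE_ie_a$, $v\in\cc^r$, and the $T_a$ are independent Gaussian $d\times r$ matrices. For each sign, the existence of a nonzero solution of
\[
T_az_b=\pm T_bz_a\qquad(1\le a,b\le d)
\]
is an algebraic condition on $(T_a)$. So it suffices to find one tuple without such a solution. Let $T_1,T_2,T_3$ be the restrictions to $\cc^r\subset\cc^d$ of $\idn$, the cyclic shift $X$ and the clock matrix $Z$, and let the other $T_a$ be zero. For the minus sign, $a=b=1$ gives $z_1=0$. For the plus sign we get $z_2=Xz_1$, $z_3=Zz_1$ and $(XZ-ZX)z_1=0$. The commutator is a nonzero multiple of $XZ$, so again $z_1=0$. In both cases $z_b=\pm T_bz_1=0$ for all $b$.

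Multiplying a Kraus span on the right by an invertible matrix does not affect symmetrizability. So $\{\cn\}$ is almost surely not symmetrizable either. Moreover $W=W_1(\psi)$ for $\psi$ proportional to $(\idn\otimes S^{1/2})\varphi_d$. By Theorems \ref{thm:state} and \ref{thm:avqc}, both $D_0^{(1)}(\rho)$ and $\A_0(\{\cn\})$ are almost surely at least $-\log\lambda(W)$. It remains to estimate $\lambda(W)$.

For $r\le d-1$ the orthonormal vectors
\[
\sqrt{1-i/d}\;e_1\otimes e_i+\sqrt{i/d}\;e_2\otimes e_{i+1}\qquad(1\le i\le r)
\]
span a subspace with $\lambda\le1-1/d$. By continuity, $\lambda<1$ on a nonempty open set of subspaces, and this set has positive probability.

For the typical value we use the standard net estimate (\cite[Theorem 4.6.1]{vershynin}, whose proof is the same over $\cc$). It states that with probability at least $1-2e^{-\tau^2}$, all singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $C(\sqrt{n_2}+\tau)$ of $\sqrt{n_1}$, where $C$ is an absolute constant. Let $V$ be the $d^2\times r$ matrix with columns $\sum_ae_a\otimes E_ie_a$, and let $H$ be the $d\times dr$ matrix $(E_1,\ldots,E_r)$. Then $P_W\le VV^*/s_{\min}(V)^2$ and $\tr_AVV^*=HH^*$. Apply the estimate to $V$ and $H^*$ with $\tau=\sqrt d$. For large $d$, with probability at least $1-4e^{-d}$,
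\[
\lambda(W)\le\frac{(\sqrt{dr}+2C\sqrt d)^2}{(d-2C\sqrt d)^2}
=\frac rd\left(\frac{1+2C/\sqrt r}{1-2C/\sqrt d}\right)^2.
\]
Taking logarithms and using $r\le d$ completes the proof.
\end{proof}

\section{Conclusion}
For non-symmetrizable noise, hashing survives at zero error once the receiver may send one bit and the conditional entropy is replaced by the conditional max-entropy. For non-symmetrizable AVQCs and the codes of Definition \ref{def:code}, this gives a zero-error counterpart of (\ref{eq:abbn}). It also shows how far the generic vanishing found in \cite{abbn} extends. For $d\ge3$, the zero-error distillable entanglement vanishes almost surely from rank $2d-1$ on, and does not vanish almost surely at any rank below $d$.

Three questions remain open. We have not decided the ranks $d\le r\le2d-2$. The converse in Theorem \ref{thm:avqc} uses the restriction on the sender's measurement, and we have no formula for unrestricted two-way communication. Finally, we do not know whether a symmetrizable state can have $\lambda(W)<1$ and $D_0=0$. By the proof of Theorem \ref{thm:state}, $O(\log l)$ perfect pairs would raise the exact yield of $l$ copies of such a state from nothing to a linear amount.

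\end{document}
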